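\documentclass[a4paper,10pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hold}{\mathcal{D}}
\newcommand{\Om}{\Omega}
\newcommand{\ta}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp integrability conditions for material and shape derivatives on H\"older domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q12, 49Q10, 35J25, 31B15}

\begin{document}
\begin{abstract}
We study the Dirichlet problem for Poisson's equation with a source in $L^p$, $1<p<2$, on bounded domains of class $\C^{0,\alpha}$ in $\R^d$, where $d\ge3$ and $0<\alpha<1$.
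We determine all $r\in(1,\infty)$ for which the material derivative exists in $L^r$ for every such domain and source.
There are such exponents if and only if $p\ge(2+\alpha)/(1+\alpha)$.
Below this value, an explicit cusp domain carries a source for which the material derivative does not exist even as a distribution.
For $p\ge 2d/(d+2)$ we also find the exact threshold for the shape differentiability of the Dirichlet energy; its expression changes at $\alpha=1/(d-2)$.
The proofs rest on the full range of $L^m$--$L^q$ estimates, $1<m<\infty$ and $2<q<\infty$, for gradients of Green potentials on this class of domains, including the endpoint $q=2+\alpha$.
\end{abstract}
\maketitle
\noindent\textbf{Keywords.} shape optimization; material derivative; distributed shape derivatives; H\"older domains

\section{Introduction}
The usual first step in differentiating a PDE-constrained shape functional is to transport the state to a fixed domain.
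If the transported state has a derivative, called the material derivative, the chain rule does the rest \cite{HP,SZ}.
C\'ea's Lagrangian method \cite{Cea}, the rearrangement method \cite{IKP} and the averaged adjoint method \cite{Stu} work with an adjoint state instead.
The resulting distributed expressions remain meaningful on nonsmooth domains \cite{Lau,LS}; see \cite{LP} for the structure of shape derivatives at irregular sets.

Laurain, Lopes and Nakasato \cite{LLN} combined the two points of view by means of the implicit function theorem.
One of their observations is that rough data can be accommodated by seeking the material derivative in a larger space.
In \cite[Section 3.4]{LLN} they treat a class of distributional sources on $\C^2$ domains with the state space $L^2$.
In \cite[Section 5.2]{LLN} they probe the limits of their method on the Dirichlet energy, with sources that have a weak derivative but need not be square integrable.
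It is natural to ask how far the enlargement of the state space can be pushed when the domain is rough as well and the source has no derivative.

We answer this question for the Dirichlet Laplacian, sources in $L^p$ with $1<p<2$, and domains of class $\C^{0,\alpha}$ with $0<\alpha<1$, in every dimension $d\ge3$.
Theorem~\ref{thm1} lists the spaces $L^r$, $1<r<\infty$, in which the material derivative exists for all such domains and sources.
The list is nonempty exactly when $p\ge(2+\alpha)/(1+\alpha)$.
For smaller $p$ no space of distributions is large enough, and even a linear cost functional with a smooth weight can fail to have a shape derivative.
Theorem~\ref{thm2} gives the threshold for the Dirichlet energy.
All thresholds are attained, and a single domain with an inward cusp shows that none can be improved.

Both theorems are deduced from an estimate for the gradient of the adjoint state, Theorem~\ref{thm3}.
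On Lipschitz domains, Dahlberg \cite{Dah} proved that gradients of Green potentials obey the Sobolev estimate up to an exponent slightly larger than $3$.
Jerison and Kenig \cite{JK} developed the full theory, and \cite{Cos} discusses its limits.
Higher integrability is also known when the complement is uniformly thick \cite{KK}, a condition that H\"older domains need not satisfy if $d\ge3$.
On H\"older domains, Tsylin \cite{Tsy} obtained Nikolskii--Besov regularity by extending Savar\'e's difference quotient method \cite{Sav}.
A bound of that type in $B^{1+\alpha/2}_{2,\infty}$, interpolated with an $L^\infty$ bound, gives $\nabla u\in L^q$ for $q<2+\alpha$ when the source is bounded, and we do not claim this open range as new.
To our knowledge, the endpoint $q=2+\alpha$, the exact range of unbounded sources and the thresholds for shape calculus are new.
For the endpoint we combine Wolff's inequality \cite{HW} and the Rellich identity with a Hadamard-type formula for an auxiliary problem in a small ball, which slides across the boundary.

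Section~\ref{sec:setting} contains the setting and the three theorems.
The gradient estimate is proved in Section~\ref{sec:gradient} and the cusp is analysed in Section~\ref{sec:cusp}.
Section~\ref{sec:shape} deduces the results on material and shape derivatives, and Section~\ref{sec:comparison} relates them to the existing methods.
A summation lemma is deferred to the Appendix.

\section{Setting and main results}\label{sec:setting}
\subsection{General notations and results}
Throughout, $d\ge3$ and $0<\alpha<1$.
We write $x=(x',x_d)$, $\hat x=(x_1,x_2)$ and $B_R=B(0,R)$, and $kB$ is the ball concentric with $B$ and $k$ times larger.
The $L^q$ norm is $\|\cdot\|_q$, and $q'=q/(q-1)$.
The positive constants $c,C$ may change from line to line.

For a bounded open set $\Om$, let $G_\Om(x,y)$ be the Green function of $-\Delta$, so that $0\le G_\Om(x,y)\le C|x-y|^{2-d}$.
For $f\in L^1(\Om)$ we set $G_\Om f=\int_\Om G_\Om(\cdot,y)f(y)\,dy$, extended by zero to $\R^d$.
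If $f\in L^{2d/(d+2)}(\Om)$, this is the solution in $H^1_0(\Om)$ of $-\Delta u=f$.

\begin{definition}
A bounded open set is of class $\C^{0,\alpha}$ if, near each boundary point and in suitable orthonormal coordinates, it coincides with $\{x_d>\phi(x')\}$ for some $\alpha$-H\"older function $\phi:\R^{d-1}\to\R$.
\end{definition}

All our counterexamples are set on the domain
\begin{equation}\label{cusp}
\Om_\alpha:=\{x\in B(e_d,2)\ :\ x_d>-|\hat x|^\alpha\}.
\end{equation}
It is of class $\C^{0,\alpha}$.
Indeed, the two parts of its boundary meet only in the open lower hemisphere, where $\Om_\alpha$ is locally the epigraph of the maximum of two H\"older functions.

\begin{lemma}\label{lem:div}
Let $\Om$ be bounded and open, $2\le q<\infty$ and $F\in L^q(\Om,\R^d)$.
Let $M$ be a bounded measurable symmetric matrix field with $M\ge I_d/2$.
Then the solution $e\in H^1_0(\Om)$ of $-\divv(M\nabla e)=\divv F$ satisfies $\|e\|_q\le C(q,\Om)\|F\|_q$.
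Moreover, $\|\nabla G_\Om f\|_{q'}\le C\|f\|_{q'}$ for $f\in L^{q'}(\Om)$.
\end{lemma}
\begin{proof}
By density we may take $F$ bounded, and then $e$ is bounded \cite[Theorem 8.16]{GT}.
Testing with $|e|^{q-2}e$ and applying Poincar\'e's inequality to $|e|^{q/2}$, we get
\[
\|e\|_q^q\le C\int|e|^{q-2}|\nabla e|^2\le C\int|e|^{q-2}|F|^2\le C\|e\|_q^{q-2}\|F\|_q^2 .
\]
The second assertion is dual to the first one with $M=I_d$.
\end{proof}

\subsection{Shape calculus tools}
We use the conventions of \cite{LLN}.
The set $\hold\subset\R^d$ is bounded and open, and $\mathbb P(\hold)$ is the family of open sets compactly contained in $\hold$.
For $\Om\in\mathbb P(\hold)$ and $\ta\in\C^1_c(\hold,\R^d)$ with flow $T_s$, put
\[
\Om_s:=T_s(\Om),\qquad \xi(s):=\det DT_s,\qquad \M(s):=\xi(s)DT_s^{-1}DT_s^{-\mathsf T}.
\]
Then $s\mapsto\M(s)$ is $\C^1$ in the uniform norm, $\M(0)=I_d$ and $\M'(0)=\divv(\ta)I_d-D\ta-D\ta^{\mathsf T}$.
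A functional $J$ is \emph{shape differentiable} at $\Om$ if $dJ(\Om)(\ta):=\lim_{s\searrow0}(J(\Om_s)-J(\Om))/s$ exists and is linear and continuous on $\C_c^\infty(\hold,\R^d)$.

Given $f\in L^1(\hold)$, the state, the transported state and the transported source are
\[
u:=G_\Om f,\qquad u^s:=(G_{\Om_s}f)\circ T_s,\qquad f_s:=\xi(s)\,f\circ T_s .
\]
The \emph{material derivative in a space $E$} is the limit $\dot u$ of $(u^s-u)/s$ in $E$ as $s\searrow0$.
For bounded $f$, the function $u^s\in H^1_0(\Om)$ solves $-\divv(\M(s)\nabla u^s)=f_s$.
For $f\in\C_c^\infty(\hold)$, the implicit function theorem shows that $\dot u$ exists in $H^1_0(\Om)$ (see \cite[Theorem 1]{LLN}), and
\begin{equation}\label{classical}
\int_\Om\nabla\dot u\cdot\nabla\psi=-\int_\Om\big(\M'(0)\nabla u+f\ta\big)\cdot\nabla\psi\qquad\text{for all }\psi\in H^1_0(\Om).
\end{equation}

\subsection{Main results}
Whenever we take $\Om=\Om_\alpha$, it is understood that $\overline{\Om_\alpha}\subset\hold$.

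\begin{theorem}[Material derivative]\label{thm1}
Let $d\ge3$, $0<\alpha<1$, $1<p<2$ and $1<r<\infty$, and consider the conditions
\begin{align}
p&\ge p_\alpha:=\frac{2+\alpha}{1+\alpha},\label{condA}\\
\frac dr&\ge\frac{d-2}{p}+\frac1\alpha\Big(\frac2p-1\Big).\label{condB}
\end{align}
\begin{itemize}
\item[(i)] Suppose that both hold and that $\Om\in\mathbb P(\hold)$ is of class $\C^{0,\alpha}$.
For all $f\in L^p(\hold)$ and $\ta\in\C^1_c(\hold,\R^d)$, the material derivative exists in $L^r(\Om)$.
For every $g\in L^{r'}(\Om)$, the adjoint state $w=G_\Om g$ satisfies $\nabla w\in L^{p'}$ and
\begin{equation}\label{material}
\int_\Om g\,\dot u=-\int_\Om\big(\M'(0)\nabla u+f\ta\big)\cdot\nabla w .
\end{equation}
\item[(ii)] If \eqref{condA} fails and $\Om=\Om_\alpha$, there are $f\in L^p(\hold)$, $\ta\in\C_c^\infty(\hold,\R^d)$ and $g\in\C_c^\infty(\Om)$ such that
\[
\limsup_{s\searrow0}\frac1s\Big|\int_\Om g\,(u^s-u)\Big|=\infty .
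\]
\item[(iii)] If \eqref{condB} fails and $\Om=\Om_\alpha$, there are $f\in L^p(\hold)$ and $\ta\in\C_c^\infty(\hold,\R^d)$ such that $\limsup_{s\searrow0}\|u^s-u\|_r/s=\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:r}
Under \eqref{condA}, condition \eqref{condB} always holds for $r=d/(d-2)$, and it holds for $r=2$ if $d\le6$.
\end{remark}

\begin{theorem}[Dirichlet energy]\label{thm2}
Let $d\ge3$, $0<\alpha<1$, $2d/(d+2)\le p<2$ and $J(\Om)=\int_\Om|\nabla G_\Om f|^2$. Set
\[
p_*:=\max\Big\{\frac{2+\alpha}{1+\alpha},\ \frac{2+2(d-1)\alpha}{1+d\alpha}\Big\}.
\]
If $p\ge p_*$ and $f\in L^p(\hold)$, then $J$ is shape differentiable at every $\Om\in\mathbb P(\hold)$ of class $\C^{0,\alpha}$, and
\begin{equation}\label{energy}
dJ(\Om)(\ta)=\int_\Om S_0\cdot\ta+S_1:D\ta,\qquad S_0=-2f\nabla u,\quad S_1=2\nabla u\otimes\nabla u-|\nabla u|^2I_d ,
\end{equation}
with $S_0,S_1\in L^1$.
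If $p<p_*$ and $\Om=\Om_\alpha$, there are $f\in L^p(\hold)$ and $\ta\in\C_c^\infty(\hold,\R^d)$ such that $\limsup_{s\searrow0}|J(\Om_s)-J(\Om)|/s=\infty$.
\end{theorem}

\begin{remark}\label{rem:p}
The second entry in $p_*$ exceeds the first exactly when $(d-2)\alpha>1$.
Thus $p_*=p_\alpha$ if $d=3$.
In every dimension, $p_*$ decreases from $2$ to $2d/(d+1)$ as $\alpha$ increases from $0$ to $1$.
\end{remark}

\begin{theorem}[Gradient of the Green potential]\label{thm3}
Let $d\ge3$, $0<\alpha<1$, $2<q<\infty$ and $1<m<\infty$, and put $\kappa:=d-2-(q-2)/\alpha$. If
\begin{equation}\label{range}
q\le2+\alpha\qquad\text{and}\qquad\frac dm\le2+\frac\kappa q,
\end{equation}
then for every $\Om$ of class $\C^{0,\alpha}$ there is $C$ such that
\begin{equation}\label{gradient}
\|\nabla G_\Om g\|_q\le C\|g\|_m\qquad\text{for all }g\in L^m(\Om).
\end{equation}
If \eqref{range} fails, then \eqref{gradient} fails on $\Om_\alpha$.
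\end{theorem}

For $q=p'$ and $m=r'$, the two conditions in \eqref{range} are exactly \eqref{condA} and \eqref{condB}.

\section{Gradient estimates on H\"older domains}\label{sec:gradient}
\subsection{A local estimate}
The main step is the following proposition.
The linear dependence on the H\"older constant will produce the right scaling.
The factor $\tau$ is needed only at the corner $d=3$, $q=2+\alpha$, $m=3/2$ of the range \eqref{range}.

\begin{proposition}\label{prop:local}
Let $\Lambda\ge1$, $|\phi(x')-\phi(y')|\le\Lambda|x'-y'|^\alpha$ on $\R^{d-1}$, and $H=\{x_d>\phi(x')\}$.
Let $\Om$ be bounded and open, with $\Om\cap B_9=H\cap B_9$.
There is $\tau\in[0,1]$, depending only on $\phi$, with the following property.
If $0\le g\in L^\infty(\Om)$ vanishes in $B_9$ and $v=G_\Om g\le1$ in $B_9$, then
\begin{equation}\label{local}
\sup_{B_1}v\le1-\tau,\qquad\int_{B_1}|\nabla v|^{2+\alpha}\le C(d,\alpha)\,(1+\Lambda\tau).
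\end{equation}
\end{proposition}

We assume that $\phi$ is smooth until the last step of the proof.
No constant depends on this smoothness.

Let $U$ be the harmonic measure of $\partial B_8$ in $H\cap B_8$, extended by zero to $B_8$.
Then $0\le U\le1$, and $U$ is continuous, subharmonic, and smooth in $\overline H\cap B_8$.
Define $\tau:=1-\sup_{B_1}U$ and the measures
\[
\mu:=\Delta U=|\nabla U|\,\mathcal H^{d-1}|_{\partial H},\qquad\nu:=\partial_dU\,\mu\ge0 .
\]
Since $1-U$ is nonnegative and superharmonic, the mean value inequality on the balls $B(y,6)$, $y\in B_1$, gives $\int_{B_5}(1-U)\le C\tau$.
Testing $\Delta(U-1)=\mu$ and $\Delta(U^2-1)=2|\nabla U|^2$ with a cutoff function, we obtain
\begin{equation}\label{mass}
\mu(B_4)+\int_{B_4}|\nabla U|^2\le C\tau .
\end{equation}
The Rellich field $2\partial_dU\,\nabla U-|\nabla U|^2e_d$ is divergence free in $H\cap B_8$, and its outward flux through $\partial H$ is $-\nu$.
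Another cutoff therefore gives
\begin{equation}\label{rellich}
\nu(B_3)\le C\int_{B_4}|\nabla U|^2\le C\tau .
\end{equation}
As $\partial_dU\ge0$ on $\partial H$, the negative part of $\partial_dU$, extended by zero, is continuous and subharmonic.
By \eqref{mass} it is bounded in $B_3$ by a constant $C_0$. Hence
\begin{equation}\label{monotone}
U(y+te_d)\ge U(y)-C_0t\qquad\text{if }t\ge0\text{ and }y,\,y+te_d\in B_3 .
\end{equation}

We introduce
\[
a(x,\rho):=\rho^{2-d}\mu(B(x,\rho)),\qquad M(x,\rho):=\sup_{B(x,\rho)}U,\qquad\Theta(x,\rho):=M(x,10\rho)^\alpha-M(x,\rho)^\alpha\ge0 .
\]
For $x\in B_2$ and $\rho\le1$, testing $\Delta U=\mu$ with a cutoff yields
\begin{equation}\label{amean}
a(x,\rho)\le\frac{C_1}{|B_{2\rho}|}\int_{B(x,2\rho)}U\le C_1M(x,2\rho)\le C_1 .
\end{equation}
Finally, define $\rho_0\le1/100$ by $\Lambda\rho_0^\alpha=1/100$.

The next lemma says that a ball where $a$ is comparable to $M$ has a definite amount of the measure $\nu$ above it, located at points where $M$ decays.

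\begin{lemma}\label{lem:slide}
For every $\eta>0$ there are $K$ and $C$, depending only on $d,\alpha,\eta$, with the following property.
Let $x\in\partial H\cap B_2$, $0<\rho\le\rho_0$, $z=M(x,4\rho)$ and $h=8\Lambda\rho^\alpha$.
If $a(x,\rho)\ge\eta z$ and $z\ge Kh$, then
\begin{equation}\label{slide}
z^{2+\alpha}\rho^{d-2}\le C\int_0^h\int_{B(x+te_d,4\rho)}\Theta(y,\rho)\,d\nu(y)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Set $B=B(x,4\rho)$ and, for $0\le t\le h$, set $H_t=H-te_d$ and $U_t=U(\cdot+te_d)$.
The sets $H_t$ increase with $t$, and $B\subset H_h$ because $4\rho+\Lambda(4\rho)^\alpha\le h$.
All balls used below lie in $B_3$.

Let $c_1=\eta/(2C_1)$ and $A=\{y\in\overline{B(x,2\rho)}:U(y)\ge c_1z\}$.
This is a compact subset of $H$, and $|A|\ge c_1|B_{2\rho}|$ by \eqref{amean}.
With $K=2C_0/c_1$, inequality \eqref{monotone} gives
\begin{equation}\label{onA}
U_t\ge c_1z/2\quad\text{on }A,\qquad0\le t\le h .
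\end{equation}
Define
\[
v_t:=G_{B\cap H_t}\one_A,\qquad V:=v_h=G_B\one_A,\qquad\delta(t):=\int_A(V-v_t).
\]
The set $B\cap H_t$ satisfies an exterior cone condition, so $v_t$ is continuous on $\overline B$.
In $B$ we have $\Delta v_t=\omega_t-\one_A$, with $\omega_t=|\nabla v_t|\,\mathcal H^{d-1}|_{\partial H_t}$.
Moreover $0\le v_t\le V\le C\rho^2$, $V\ge c\rho^2$ on $\overline{B(x,\rho)}$, and $\delta(h)=0$.
We establish three further properties of $\delta$.

\emph{The derivative of $\delta$.}
By \eqref{onA} and the maximum principle in $(B\cap H_t)\setminus A$, we have $v_t\le C\rho^2z^{-1}U_t$ in $B$.
Comparing normal derivatives gives $\omega_t\le C\rho^2z^{-1}\Delta U_t$.

Let $t<t'$.
Test the equation of $v_{t'}$ with $v_t\in H^1_0(B\cap H_{t'})$, and test $\Delta v_t=\omega_t-\one_A$ with $v_{t'}$.
The latter is justified by mollifying $(v_{t'}-\eps)_+$ and letting $\eps\to0$.
Subtracting the two identities, we find
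\[
\delta(t)-\delta(t')=\int_Bv_{t'}\,d\omega_t\le C\rho^4z^{-2}\int_{B+te_d}U\big(y+(t'-t)e_d\big)\,d\mu(y).
\]
Thus $\delta$ is nonincreasing and Lipschitz, and
\begin{equation}\label{dprime}
-\delta'(t)\le C\rho^4z^{-2}\,\nu(B+te_d)\qquad\text{for a.e. }t .
\end{equation}

\emph{The initial value of $\delta$.}
Let $\Pi$ be the Green potential in $B$ of the restriction of $\mu$ to $B(x,\rho)$.
It is continuous on $\overline B$, vanishes on $\partial B$, and is harmonic outside $\Sigma=\partial H\cap\overline{B(x,\rho)}$.
The Green potential of $\mu|_B$ equals the harmonic extension of $U|_{\partial B}$ minus $U$, so $\Pi\le z$.
The function $V-v_0$ is nonnegative and superharmonic in $B$, and on $\Sigma$ it equals $V\ge c\rho^2$.
The maximum principle gives $V-v_0\ge c\rho^2z^{-1}\Pi$. By symmetry of the Green function,
\begin{equation}\label{dzero}
\delta(0)\ge c\rho^2z^{-1}\int_A\Pi=c\rho^2z^{-1}\int_{B(x,\rho)}V\,d\mu\ge c\rho^{d+2}.
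\end{equation}

\emph{Decay of $M$ while $\delta$ is large.}
Let $M_t=\sup_BU_t\ge c_1z/2$. Then
\[
V-v_t\le C\rho^2(1-U_t/M_t)\qquad\text{in }B .
\]
Indeed, this holds on $\partial B$ and on $B\setminus H_t$, and both sides are harmonic in $B\cap H_t$.
If $\delta(t)\ge\delta(0)/2$, it follows from \eqref{dzero} that $\int_B(1-U_t/M_t)\ge c\rho^d$.

For such $t$, take $y\in B+te_d$ and $y_1\in B(y,\rho)$.
Then $B+te_d\subset B(y_1,9\rho)\subset B(y,10\rho)$, so $M(y,10\rho)\ge M_t$, and the mean value inequality gives
\[
1-\frac{U(y_1)}{M(y,10\rho)}\ge\frac1{|B_{9\rho}|}\int_B\Big(1-\frac{U_t}{M_t}\Big)\ge c .
\]
Hence $M(y,\rho)\le(1-c)M(y,10\rho)$, and therefore $\Theta(y,\rho)\ge cz^\alpha$ for all $y\in B+te_d$.

To conclude, choose $t_1\in(0,h)$ with $\delta(t_1)=\delta(0)/2$.
Integrating \eqref{dprime} and using \eqref{dzero}, we get
\[
z^2\rho^{d-2}\le C\int_0^{t_1}\nu(B+te_d)\,dt .
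\]
We multiply by $z^\alpha$ and use the lower bound for $\Theta$, which holds for all $t\le t_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\emph{Step 1.} We show that
\begin{equation}\label{W}
W:=\int_{B_2}\int_0^{\rho_0}a(x,\rho)^{1+\alpha}\,\frac{d\rho}{\rho^{1+\alpha}}\,d\mu(x)\le C\Lambda\tau .
\end{equation}
Note that $W<\infty$, since $a(x,\rho)=O(\rho)$ uniformly in $x$ for smooth $\phi$.
We split the pairs $(x,\rho)$ into three sets, using the notation $z,h$ of Lemma~\ref{lem:slide}.

Consider first the pairs with $a<\eta z$.
As $U(x)=0$, the mean of $U$ on $\partial B(x,8\rho)$ equals a dimensional constant times $\int_0^8a(x,\lambda\rho)\,d\lambda/\lambda$.
By subharmonicity, $z$ is at most $C$ times this mean.
Minkowski's inequality and $\int_0^8\lambda^{\alpha/(1+\alpha)}\,d\lambda/\lambda<\infty$ yield
\[
\int_0^{\rho_0}M(x,4\rho)^{1+\alpha}\frac{d\rho}{\rho^{1+\alpha}}\le C\int_0^{8\rho_0}a(x,\rho)^{1+\alpha}\frac{d\rho}{\rho^{1+\alpha}} .
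\]
By \eqref{mass}, \eqref{amean} and $\rho_0^{-\alpha}=100\Lambda$, these pairs contribute at most $C\eta^{1+\alpha}(W+\Lambda\tau)$.
We fix $\eta=\eta(d,\alpha)$ so that $C\eta^{1+\alpha}\le1/2$. This also fixes $K$.

If $z<Kh$, then $a\le C\Lambda\rho^\alpha$ by \eqref{amean}.
These pairs contribute at most $C\Lambda^{1+\alpha}\rho_0^{\alpha^2}\mu(B_2)\le C\Lambda\tau$.

For the remaining pairs, \eqref{amean} and Lemma~\ref{lem:slide} give
\[
a(x,\rho)^{1+\alpha}=\frac{a(x,\rho)^{2+\alpha}\rho^{d-2}}{\mu(B(x,\rho))}\le\frac C{\mu(B(x,\rho))}\int_0^h\int_{B(x+te_d,4\rho)}\Theta(y,\rho)\,d\nu(y)\,dt .
\]
The integral of $1/\mu(B(x,\rho))$ with respect to $d\mu(x)$ over a ball of radius $4\rho$ is at most $C(d)$, as one sees by covering that ball with balls of radius $\rho/2$.
By Fubini's theorem and $h=8\Lambda\rho^\alpha$, the contribution of these pairs is at most
\[
C\Lambda\int_{B_3}\int_0^{\rho_0}\Theta(y,\rho)\,\frac{d\rho}\rho\,d\nu(y).
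\]
The inner integral telescopes and is at most $\log10$.
Now \eqref{rellich} proves \eqref{W}.

\emph{Step 2.}
Let $\mu_0=\mu|_{B_2}$ and $I_1\mu_0(x)=\int|x-y|^{1-d}\,d\mu_0(y)$.
Wolff's inequality (\cite{HW}, \cite[Section 4.5]{AH}), for the exponent $2+\alpha$, states that
\[
\int_{\R^d}(I_1\mu_0)^{2+\alpha}\le C\int\int_0^\infty\big(\rho^{2-d}\mu_0(B(x,\rho))\big)^{1+\alpha}\frac{d\rho}{\rho^{1+\alpha}}\,d\mu_0(x).
\]
By \eqref{mass} and \eqref{amean}, the radii $\rho>\rho_0$ contribute at most $C\rho_0^{-\alpha}\mu(B_2)$.
Together with \eqref{W}, this bounds the right-hand side by $C\Lambda\tau$.

The maximum principle gives $v\le U$ in $B_8$, which is the first part of \eqref{local}.
Comparing normal derivatives, we also get $0\le\Delta v\le\mu$.
The sum of $v$ and the Newtonian potential of $\Delta v|_{B_2}$ is harmonic in $B_2$, and its norm in $L^1(B_2)$ is at most $C$.
Hence $|\nabla v|\le C+CI_1\mu_0$ a.e. in $B_1$, and the second part of \eqref{local} follows.
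So far we have only used that $\Om\cap B_8=H\cap B_8$.

\emph{Step 3.}
For general $\phi$, mollification and the addition of small constants give smooth functions $\phi_n\searrow\phi$ with H\"older constant at most $\Lambda$.
Let $H_n$ be their epigraphs, $\tau_n$ the associated numbers, and $\Om^n=\Om\setminus(\overline{B_8}\setminus H_n)$.
The open sets $\Om^n$ increase to $\Om$, so $v_n=G_{\Om^n}g$ increases to $v$ and converges to it in $H^1$.
Steps 1 and 2 apply to $v_n$.
We take for $\tau$ a limit point of $(\tau_n)$ and conclude by Fatou's lemma.
\end{proof}

\subsection{The global estimate}
We now prove that \eqref{range} implies \eqref{gradient}.
Let $\Om$ be of class $\C^{0,\alpha}$ and $2<q\le2+\alpha$, so that $d-3\le\kappa<d-2$.

By compactness there are $R_0\le1$ and $L\ge1$ such that, in every ball of radius at most $9R_0$, the set $\Om$ coincides after a rotation with an epigraph of H\"older constant at most $L$.
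Let $B$ be a ball of radius $R\le R_0$.
We rescale and apply Proposition~\ref{prop:local} with $\Lambda=LR^{\alpha-1}$.
This gives $\tau_B\in[0,1]$ such that, if $0\le g\in L^\infty$ vanishes in $9B$, $v=G_\Om g$ and $z=\sup_{9B}v$, then
\begin{equation}\label{scaled}
\sup_Bv\le(1-\tau_B)z,\qquad\int_B|\nabla v|^{2+\alpha}\le CR^{d-3}(R^{1-\alpha}+\tau_B)\,z^{2+\alpha}.
\end{equation}
Caccioppoli's inequality gives $\int_B|\nabla v|^2\le CR^{d-2}z^2$. By H\"older's inequality,
\begin{equation}\label{scaledq}
\int_B|\nabla v|^q\le CR^\kappa z^q .
\end{equation}

Since $\Om$ is bounded, it suffices to treat $d/m=2+\kappa/q$. For this value we have $1<m<q$.
By density we may also assume $0\le g\in L^\infty$.

Fix a dyadic number $\ell_0\le R_0/\sqrt d$.
For a dyadic cube $Q$ of side $\ell_Q\le\ell_0$, let $\hat Q$ be its parent and $B_Q$ the concentric ball of radius $\sqrt d\,\ell_Q$.
Let $g_Q$ be the restriction of $g$ to $10B_{\hat Q}\setminus10B_Q$ if $\ell_Q<\ell_0$, and to $\Om\setminus10B_Q$ if $\ell_Q=\ell_0$.
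Put $v_Q=G_\Om g_Q$ and $z_Q=\sup_{9B_Q}v_Q$.
For $x\in\Om$ we have $\sum_{Q\ni x}g_Q=g$ a.e., and $\nabla G_\Om(g\one_{10B_Q})(x)\to0$ as $Q$ shrinks to $x$. Therefore
\[
|\nabla G_\Om g|\le\sum_Q\one_Q|\nabla v_Q|\qquad\text{in }\Om .
\]
By \eqref{scaledq}, the finitely many cubes of side $\ell_0$ that meet $\Om$ contribute at most $C\|g\|_1$ to the $L^q$ norm.
For the other cubes, set
\[
b_Q:=\frac{\one_Q|\nabla v_Q|}{z_Q\,\ell_Q^{\kappa/q}},\qquad\beta_Q:=\ell_Q^{-d/m'}\int_{10B_{\hat Q}}g ,
\]
with $b_Q=0$ if $z_Q=0$.
The bound on the Green function and the identity $2-d+\kappa/q=-d/m'$ give $z_Q\ell_Q^{\kappa/q}\le C\beta_Q$.
By duality, it remains to show that
\begin{equation}\label{dual}
\sum_Q\beta_Q\gamma_Q\le C\|g\|_m\|\psi\|_{q'},\qquad\text{where }\gamma_Q:=\int b_Q\psi\text{ and }0\le\psi\in L^{q'} .
\end{equation}

We use Lemma~\ref{lem:sum} of the Appendix.
Apply it first with the exponent $m'$, the functions $|Q|^{-1/m'}\one_Q$ and $t_Q=1$.
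Since $10B_{\hat Q}$ is covered by a bounded number of dyadic cubes of side $\ell_Q$, we obtain
\[
\|\beta\|_{\ell^\sigma}\le C\|g\|_m\qquad\text{for every }\sigma>m .
\]
Next, for dyadic $P\subset Q$ we have $9B_P\subset9B_Q$, so \eqref{scaledq} gives
\begin{equation}\label{bP}
\int_Pb_Q^q\le C\Big(\frac{\ell_P}{\ell_Q}\Big)^\kappa\Big(\frac{\sup_{9B_P}v_Q}{z_Q}\Big)^q .
\end{equation}
If $\kappa>0$, Lemma~\ref{lem:sum} applies to $(b_Q)$ with $t_Q=1$.
It gives $\|\gamma\|_{\ell^{\sigma'}}\le C\|\psi\|_{q'}$ for every $1<\sigma<q$.
Choosing $m<\sigma<q$ proves \eqref{dual}.

If $\kappa=0$, then $d=3$, $q=2+\alpha$ and $m=3/2$.
Let $t_Q=\max\{\tau_{B_Q},\ell_Q^{1-\alpha}\}$. By \eqref{scaled}, $\int b_Q^q\le Ct_Q$.
Observe that $9B_{S'}\subset B_S$ whenever $S'\subset S$ are dyadic and $\ell_{S'}\le\ell_S/32$.
Among the cubes $S$ with $P\subset S\subset Q$ and $\ell_S\ge32\ell_P$, select every fifth one, in the way that maximizes the sum of the $\tau_{B_S}$.
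Iterating the first part of \eqref{scaled} along the selected cubes, and using $\sum_{P\subset S\subset Q}\ell_S^{1-\alpha}\le C$, we get
\[
\sup_{9B_P}v_Q\le Cz_Q\exp\Big(-\frac15\sum_{P\subset S\subset Q}t_S\Big).
\]
In view of \eqref{bP}, Lemma~\ref{lem:sum} gives $\|\gamma\|_{\ell^{\sigma'}}\le C\|\psi\|_{q'}$ for every $1<\sigma<q'$.
Since $q<3$, we can choose $3/2<\sigma<q'$, and \eqref{dual} follows again.
This proves the positive part of Theorem~\ref{thm3}.

\section{An extremal domain}\label{sec:cusp}
In this section $\Om=\Om_\alpha$.
Fix a nonzero function $0\le\chi\in\C_c^\infty(B(e_1,1/2))$, and set $g_R=\chi(\cdot/R)$ and $w_R=G_\Om g_R$.
For small $R$ we have $g_R\in\C_c^\infty(\Om)$.

\begin{proposition}\label{prop:cusp}
Let $2<q<\infty$ and $\kappa=d-2-(q-2)/\alpha$.
\begin{itemize}
\item[(i)] If $q>2+\alpha$, then $\nabla w_R\notin L^q$ for all sufficiently small $R$.
\item[(ii)] If $\lambda>2+\kappa/q$, then $R^{-\lambda}\|\nabla w_R\|_q\to\infty$ as $R\to0$.
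\end{itemize}
\end{proposition}
\begin{proof}
Fix $0<\eps<\alpha$, and put
\[
\beta=\frac\eps\alpha,\qquad\gamma=\frac{2-\eps}{2-\beta}>1,\qquad c_0=\frac{\eps^2}{4d},\qquad\eta=c_0^{1/\eps}.
\]
Constants may depend on $\eps$, and $R$ is small in terms of $\eps$.

The set $O=\{|x|<3,\ |\hat x|>\eta/2\}$ is connected and contains the support of $\chi$.
Since $\alpha<1$, we have $RO\subset\Om$ for small $R$.
Thus $w_R\ge R^2(G_O\chi)(\cdot/R)$, and
\begin{equation}\label{seed}
w_R\ge cR^2\qquad\text{on }\{|x|\le2R,\ |\hat x|\ge\eta R\}.
\end{equation}

Write $x=(\hat x,x'',x_d)$ with $x''\in\R^{d-3}$; this variable is absent if $d=3$.
Let $x_0=(0,x_0'',0)$ with $|x_0''|\le R$, and consider the barrier
\[
Z(x):=|\hat x|^\eps-|x-x_0|^\beta-c_0R^{\eps-2}|x-x_0|^2 .
\]
Where $Z>0$ we have $|\hat x|^\alpha>|x-x_0|\ge|x_d|$.
Hence the open set $O'=B(x_0,R)\cap\{Z>0\}$ lies in $\Om$.
In $O'$ we have $0<|\hat x|\le|x-x_0|<R$, so for small $R$
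\[
\Delta Z\ge\eps^2|\hat x|^{\eps-2}-d|x-x_0|^{\beta-2}-\frac{\eps^2}2R^{\eps-2}\ge|x-x_0|^{\eps-2}\Big(\frac{\eps^2}2-dR^{\beta-\eps}\Big)\ge0 .
\]
At a point of $\partial O'$, either $Z=0$, or $|x-x_0|=R$ and $|\hat x|\ge\eta R$.
In the second case $Z\le R^\eps\le1$ and \eqref{seed} applies.
Since $w_R$ is nonnegative and superharmonic in $\Om$, the maximum principle gives $w_R\ge cR^2Z$ in $O'$.

Now let $0<h\le R^\gamma/2$ and $\rho=4^{1/\eps}(2h)^{1/\alpha}$. For small $R$ we have $\rho\le h$.
Suppose that $x''=x_0''$, $-h<x_d<0$ and $|\hat x|=\rho$.
Then $|x-x_0|\le2h\le R^\gamma$, so the last term of $Z$ is no larger in absolute value than the second.
Therefore $Z\ge\rho^\eps-2(2h)^\beta=\rho^\eps/2$.

Thus, for $|x''|\le R$ and $-h<x_d<0$, the function $\hat x\mapsto w_R(\hat x,x'',x_d)$ is at least $cR^2\rho^\eps$ on the circle $|\hat x|=\rho$.
By \eqref{cusp}, it vanishes near $\hat x=0$.
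Morrey's inequality in the plane gives, for a.e. such $(x'',x_d)$,
\[
\int_{|\hat x|<\rho}|\nabla w_R|^q\,d\hat x\ge c(R^2\rho^\eps)^q\rho^{2-q}.
\]
Integrating in $(x'',x_d)$, we arrive at
\begin{equation}\label{lower}
\|\nabla w_R\|_q^q\ge c\,R^{2q+d-3}\,h^{1-(q-2-\eps q)/\alpha}\qquad\text{for all }0<h\le R^\gamma/2 .
\end{equation}
If $q>2+\alpha$, choose $\eps$ so that the exponent of $h$ is negative, and let $h\to0$. This proves (i).
For (ii), take $h=R^\gamma/2$.
The resulting exponent of $R$ in \eqref{lower} tends to $2q+\kappa$ as $\eps\to0$.
\end{proof}

Since $\|g_R\|_m=cR^{d/m}$, Proposition~\ref{prop:cusp} shows that \eqref{gradient} fails on $\Om_\alpha$ as soon as one of the conditions \eqref{range} fails.
The proof of Theorem~\ref{thm3} is complete.

\section{Material and shape derivatives}\label{sec:shape}
In this section $q=p'$ and $m=r'$.
Note that Theorem~\ref{thm3} is used only on $\Om$, never on the perturbed sets $\Om_s$.

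\subsection{The material derivative}
\begin{proof}[Proof of Theorem~\ref{thm1}]
(i) Estimate \eqref{gradient} holds by Theorem~\ref{thm3}.
By Poincar\'e's inequality and duality, $G_\Om$ maps $L^p$ to $L^r$.

Let $f\in\C_c^\infty(\hold)$, $g\in L^\infty(\Om)$ and $w=G_\Om g$.
Let $w^s\in H^1_0(\Om)$ solve $-\divv(\M(s)\nabla w^s)=g$. Then
\[
-\divv\big(\M(s)\nabla(w^s-w)\big)=\divv\big((\M(s)-I_d)\nabla w\big),
\]
and Lemma~\ref{lem:div} gives $\|w^s-w\|_q\le Cs\|\nabla w\|_q$ for small $s$.
Since $w\in W^{1,q}(\R^d)$, we also have $\|w\circ T_s^{-1}-w\|_q\le Cs\|\nabla w\|_q$.
By symmetry of $\M(s)$ and a change of variables,
\begin{equation}\label{duality}
\int_\Om g\,(u^s-u)=\int_\Om(f_sw^s-fw)=\int_\hold f\,\big(w^s\circ T_s^{-1}-w\big).
\end{equation}
The right-hand side is at most $Cs\|f\|_p\|\nabla w\|_q\le Cs\|f\|_p\|g\|_m$ in absolute value. Hence
\[
\|u^s-u\|_r\le Cs\|f\|_p ,
\]
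and this extends by density to all $f\in L^p(\hold)$.

The linear maps $f\mapsto(u^s-u)/s$ are thus uniformly bounded from $L^p$ to $L^r$.
For $f\in\C_c^\infty(\hold)$ they converge in $H^1_0(\Om)$, hence in $L^r$, because \eqref{condB} forces $r<2d/(d-2)$.
So they converge for every $f\in L^p(\hold)$.
For smooth $f$ and bounded $g$, formula \eqref{material} is \eqref{classical} with $\psi=w$.
Both sides are continuous on $L^p\times L^m$ by \eqref{gradient} and Lemma~\ref{lem:div}, which gives the general case.

(ii) and (iii) Let $\ta_j\in\C_c^\infty(\hold,\R^d)$ be equal to $e_j$ near $\overline\Om$.
For this field and small $s$ we have $u^s=G_\Om(f(\cdot+se_j))$. Consequently, for all $f\in L^p(\hold)$,
\[
\Phi_{R,s}(f):=\frac1s\int_\Om g_R\,(u^s-u)=\int_\hold f\,\frac{w_R(\cdot-se_j)-w_R}s .
\]
The norms of these functionals on $L^p(\hold)$ satisfy $\liminf_{s\searrow0}\|\Phi_{R,s}\|\ge\|\partial_jw_R\|_q$, whether or not the right-hand side is finite.

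If \eqref{condA} fails, Proposition~\ref{prop:cusp}(i) provides $R$ and $j$ with $\|\partial_jw_R\|_q=\infty$.
The uniform boundedness principle gives (ii) with $g=g_R$.

If \eqref{condB} fails, Proposition~\ref{prop:cusp}(ii) provides $j$ and sequences $R_n,s_n\to0$ with $\|\Phi_{R_n,s_n}\|/\|g_{R_n}\|_m\to\infty$.
By the same principle, $\Phi_{R_n,s_n}(f)/\|g_{R_n}\|_m$ is unbounded for some $f\in L^p(\hold)$.
H\"older's inequality gives (iii).
\end{proof}

\subsection{The Dirichlet energy}
\begin{proof}[Proof of Theorem~\ref{thm2}]
The inequality $p\ge p_*$ is equivalent to \eqref{condA} and \eqref{condB} with $r=p'$.
In that case $u\in W^{1,q}(\R^d)$ by Theorem~\ref{thm3}, so $S_0$ and $S_1$ are integrable.
Since $J(\Om_s)=\int_\Om f_su^s$, we have
\[
\frac{J(\Om_s)-J(\Om)}s=\int_\Om f_s\,\frac{u^s-u}s+\int_\hold f\,\frac{u\circ T_s^{-1}-u}s .
\]
Here $f_s\to f$ in $L^p$, and the two quotients converge in $L^q$ to $\dot u$ and $-\ta\cdot\nabla u$.
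Using \eqref{material} with $g=f$, we obtain
\[
dJ(\Om)(\ta)=-\int_\Om\M'(0)\nabla u\cdot\nabla u-2\int_\Om f\,\ta\cdot\nabla u ,
\]
which is \eqref{energy}.

Now let $p<p_*$ and $\Om=\Om_\alpha$.
Suppose that the difference quotients of $J$ in the directions $\ta_1,\dots,\ta_d$ stay bounded as $s\searrow0$ for every $f\in L^p(\hold)$.
Fix $s_n\searrow0$. The forms
\[
(f,g)\mapsto\frac1{s_n}\int_\hold f\,\big(G_{\Om+s_ne_j}g-G_\Om g\big)
\]
are symmetric and continuous on $L^p(\hold)$, because $p\ge2d/(d+2)$.
They are pointwise bounded by polarization, hence uniformly bounded.
For $g\in\C_c^\infty(\Om)$, the function $G_{\Om+se_j}g$ is the translate by $se_j$ of $G_\Om(g(\cdot+se_j))$.
Its derivative in $L^2$ at $s=0$ is therefore $G_\Om\partial_jg-\partial_jG_\Om g$.
Taking $g=g_R$, we deduce that
\begin{equation}\label{commutator}
\|\partial_jw_R\|_q\le\|G_\Om\partial_jg_R\|_q+CR^{d/p},\qquad j=1,\dots,d .
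\end{equation}
Also, $|G_\Om\partial_jg_R(x)|\le CR\min\{1,(R/|x|)^{d-2}\}$.

If $p<p_\alpha$, then \eqref{commutator} contradicts Proposition~\ref{prop:cusp}(i).
Otherwise $p_\alpha\le p<p_*$, and $d\ge4$ by Remark~\ref{rem:p}.
Then $q>d/(d-2)$, and \eqref{commutator} gives
\[
\|\nabla w_R\|_q\le C\big(R^{1+d/q}+R^{d/p}\big).
\]
Both exponents exceed $2+\kappa/q$.
For the first this follows from $\alpha<1$ and $q>2$, and for the second from the failure of \eqref{condB} with $r=p'$.
This contradicts Proposition~\ref{prop:cusp}(ii).
\end{proof}

\subsection{A tracking-type cost functional}
Let $u_d\in H^1(\hold)$ and $J(\Om)=\frac12\int_\Om(u-u_d)^2$.
Then $J(\Om_s)=\frac12\int_\Om(u^s-u_d\circ T_s)^2\xi(s)$, which can be differentiated by the chain rule once $\dot u$ exists in $L^2$.
Theorem~\ref{thm1}(i), Remark~\ref{rem:r} and \eqref{material} with $g=u-u_d$ give the following result.

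\begin{proposition}
Let $3\le d\le6$, $p_\alpha\le p<2$ and $f\in L^p(\hold)$, and let $\Om\in\mathbb P(\hold)$ be of class $\C^{0,\alpha}$.
With $w=G_\Om(u-u_d)$, we have $dJ(\Om)(\ta)=\int_\Om S_0\cdot\ta+S_1:D\ta$, where the integrable tensors $S_0,S_1$ are
\begin{align*}
S_0&=-f\nabla w-(u-u_d)\nabla u_d,\\
S_1&=\nabla u\otimes\nabla w+\nabla w\otimes\nabla u+\big[\tfrac12(u-u_d)^2-\nabla u\cdot\nabla w\big]I_d .
\end{align*}
\end{proposition}

\section{Comparison with other methods}\label{sec:comparison}
\subsection{The implicit function theorem}
There is no obstruction when $p\ge2$.
For $f\in L^2(\hold)$, the identity $\partial_sf_s=\divv(f_s\ta)$ extends by density from smooth $f$ and shows that $s\mapsto f_s$ is $\C^1$ in $H^{-1}$.
Hence \cite[Theorem 1]{LLN} applies with the state space $H^1_0(\Om)$ on every $\Om\in\mathbb P(\hold)$.
On this elementary point the discussion in \cite[Section 5.2]{LLN} is more cautious than necessary.

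For $1<p<2$ the natural replacement is the state space $W^{1,p}_0(\Om)$, with the adjoint in $W^{1,q}_0(\Om)$, $q=p'$.
This requires $-\Delta:W^{1,q}_0(\Om)\to W^{-1,q}(\Om)$ to be an isomorphism, which is false on $\Om_\alpha$ for every $q>2$.
Indeed, $\|g_R\|_{W^{-1,q}}\le CR^{1+d/q}$ by the Sobolev inequality, while $1+d/q>2+\kappa/q$, so Proposition~\ref{prop:cusp}(ii) applies.
Theorem~\ref{thm1} shows that the material derivative nevertheless exists for $p\ge p_\alpha$.

\subsection{Adjoint methods}
Below $p_\alpha$ the obstruction does not depend on the method.
Take $f,\ta,g$ as in the proof of Theorem~\ref{thm1}(ii), and let $J(\Om)=\int_\Om g\,G_\Om f$.
At $\Om=\Om_\alpha$, the adjoint equation has the unique solution $G_\Om g\in H^1_0(\Om)\cap L^\infty(\Om)$, up to the sign convention.
However, since $u^s$ is bounded in $L^1$,
\[
J(\Om_s)-J(\Om)=\int_\Om g\,(u^s-u)+O(s),
\]
so the difference quotients of $J$ are unbounded.
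Thus neither the averaged adjoint method nor a weak implicit function theorem, as proposed at the end of \cite[Section 5.2]{LLN}, can cover all sources in $L^p$ and all domains of class $\C^{0,\alpha}$ when $p<p_\alpha$.

\section{Appendix}
The following counting lemma sums the local estimates over all scales.
It plays the role that the Marcinkiewicz theorem has in the proof of trace inequalities for Riesz potentials \cite[Chapter 7]{AH}.
The letters $P,S,Q$ denote dyadic cubes of side at most some fixed length.

\begin{lemma}\label{lem:sum}
Let $1<q<\infty$, let $b_Q\ge0$ vanish outside $Q$, and let $t_Q\in(0,1]$. Suppose that
\[
\int b_Q^q\le C_2t_Q,\qquad\int_Pb_Q^q\le C_2\exp\Big(-c_2\sum_{P\subset S\subset Q}t_S\Big)\quad\text{for all }P\subset Q .
\]
Put $\sigma_0=q'$ if $t_Q=1$ for all $Q$, and $\sigma_0=\max\{q,q'\}$ otherwise.
Then, for every $\sigma>\sigma_0$,
\[
\Big(\sum_Q\Big|\int b_Q\psi\Big|^\sigma\Big)^{1/\sigma}\le C(q,\sigma,c_2,C_2)\,\|\psi\|_{q'} .
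\]
\end{lemma}
\begin{proof}
We may assume $\psi\ge0$ and $\|\psi\|_{q'}=1$, so that $\gamma_Q:=\int b_Q\psi\le C$.
Let $0<\lambda\le1$, and let $\mathcal F$ be a finite family of $N\ge1$ cubes with $\gamma_Q>\lambda$.
Choose $T=C\log(2N/\lambda)$ with $C$ so large that $NC_2e^{-c_2T}\le(\lambda/2)^q$.
For $Q\in\mathcal F$, let $E_Q$ be obtained from $Q$ by removing every $P\in\mathcal F$ with $P\subset Q$ and $\sum_{P\subset S\subset Q}t_S>T$.

The second hypothesis and H\"older's inequality give $\int_{Q\setminus E_Q}b_Q\psi\le\lambda/2$.
Hence, by the first hypothesis, $\lambda\le Ct_Q^{1/q}\|\psi\|_{L^{q'}(E_Q)}$.
Both $t_Q$ and this norm are at most $1$, so the choice of $\sigma_0$ yields
\begin{equation}\label{count}
\lambda^{\sigma_0}\le Ct_Q\int_{E_Q}\psi^{q'} .
\end{equation}

We claim that $\sum_{Q\in\mathcal F}t_Q\one_{E_Q}\le T$.
Given a point $x$ in some $E_Q$, let $P$ be the smallest cube of $\mathcal F$ containing $x$, and let $Q_1$ be the largest cube of $\mathcal F$ with $x\in E_{Q_1}$.
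The sum at $x$ is at most $\sum_{P\subset S\subset Q_1}t_S$.
This is at most $T$, because $P$ was not removed from $Q_1$.

Summing \eqref{count} over $\mathcal F$, we get $N\lambda^{\sigma_0}\le C\log(2N/\lambda)$.
It follows that $\#\{Q:\gamma_Q>\lambda\}\le C_\eps\lambda^{-\sigma_0-\eps}$ for every $\eps>0$ and $0<\lambda\le1$.
Since $(\gamma_Q)$ is bounded, this proves the lemma.
\end{proof}

\end{document}
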